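# A Short Proof of Asymptotic Normality for the Envelope-based Partial Partial Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for envelope estimators are usually deduced from Shapiro's theory of overparameterized models. We give a direct proof for the envelope-based partial partial least squares estimator of Park, Su and Chung. As in their work, the dimensions are fixed, the envelope dimension is known, and the errors are independent and identically distributed with finite fourth moments. A Krylov matrix provides an explicit local right inverse of the envelope parameterization. Two Taylor expansions then show that the estimator is a projection of the ordinary least squares (OLS) estimator, up to an error of order $1/n$. Root-$n$ consistency and asymptotic normality follow. The published covariance formula and efficiency comparison follow whenever the inverse Fisher information equals the asymptotic covariance of OLS, an identification made in the published statement and valid for normal errors. An example shows that fourth moments alone do not imply these last two conclusions.

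**KEYWORDS:** Asymptotic normality; envelope model; Krylov subspace; overparameterization; partial least squares

## 1 | INTRODUCTION

Biomedical regressions often mix continuous measurements with categorical patient characteristics. For such data, Park et al. (2022)[1] proposed the envelope-based partial partial least squares (EPPLS) model and used it to study cytokines in COVID-19 patients. It builds on the envelope model of Cook et al. (2010)[2] and on the link with partial least squares (PLS) found by Cook et al. (2013)[3]. Inference rests on Proposition 1 of [1], which asserts that the estimator is $\sqrt n$-consistent, asymptotically normal and at least as efficient as OLS.

The obstacle to a textbook proof is that a basis of the envelope is not identifiable. The usual remedy, used in [3], is Proposition 4.1 of Shapiro (1986)[4]. That theory reduces an overparameterized model to an identified one. It needs regularity of the parameterization, including a gradient matrix of locally constant rank, together with conditions on the discrepancy function. Checking these takes work. Osumi et al. (2026)[5] found that one of the conditions fails for the normal discrepancy, and they restricted the parameters to a compact set.

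This article gives a proof that needs none of this theory. Near the true parameter, a basis of the envelope can be written as a polynomial in the regression coefficients and the predictor covariance. With this basis, the fitted constituent parameters are as accurate as the fitted identifiable ones, and Taylor's formula applies directly. No rank condition, implicit function theorem, calculus on the Grassmann manifold or compact parameter space is used.

The statement in [1] needs one clarification. It describes a matrix $V$ both as the Fisher information and as the inverse asymptotic covariance of OLS. We prove all its conclusions whenever these descriptions agree. For non-normal errors they can disagree. We then still prove $\sqrt n$-consistency and asymptotic normality, with the correct covariance, and we show that the other conclusions can be false.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives the counterexample, and Section 5 is a discussion. The proofs are in the Supporting Information at the end. Its Sections A and B form the whole proof of the main result.

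## 2 | REVIEW OF ENVELOPES AND THEIR ASYMPTOTIC THEORY

Write $P_G$ for the orthogonal projection onto $\operatorname{span}(G)$, put $Q_G=I-P_G$, and let $\dagger$ denote the Moore–Penrose inverse. Let $\Sigma$ be a positive definite $p_1\times p_1$ matrix. A subspace $\mathcal S$ reduces $\Sigma$ if $\Sigma=P_{\mathcal S}\Sigma P_{\mathcal S}+Q_{\mathcal S}\Sigma Q_{\mathcal S}$, or equivalently if $\Sigma\mathcal S\subseteq\mathcal S$. The $\Sigma$-envelope of $\beta_1$ is the smallest reducing subspace containing $\operatorname{span}(\beta_1)$. It is the span of the Krylov matrix

$$K=(\beta_1,\Sigma\beta_1,\ldots,\Sigma^{p_1-1}\beta_1).$$

Indeed, every reducing subspace containing $\operatorname{span}(\beta_1)$ contains $\operatorname{span}(K)$, and $\operatorname{span}(K)$ is invariant under $\Sigma$ by the Cayley–Hamilton theorem. This description is well known; see Helland (1988)[6] for PLS, and Cook et al. (2007)[7] and [3] for envelopes. Our contribution is to use it to invert the parameterization in the analysis of the likelihood estimator.

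The closest limit theorems are those of [3] for the predictor envelope. Cook and Zhang (2016)[8] proved $\sqrt n$-consistency of the estimated subspace for a general envelope objective. Zhou et al. (2020)[9] treated a moment-based envelope estimator on a compact parameter space. The view of a constrained estimator as an approximate projection is classical; see Chernoff (1954)[10] and Aitchison and Silvey (1958)[11]. The sandwich form of the covariance belongs to the general theory[4], and the effect of non-normality on envelope estimators is noted in [3] and by Ding and Cook (2018)[12]. The proofs of [1] are in a supplement that we have not consulted, so our comparison of methods is with the works just cited.

## 3 | ASYMPTOTICS OF THE EPPLS ESTIMATOR

### 3.1 | Formulation

Let $Y\in\mathbb R^r$ be the response, $X_1\in\mathbb R^{p_1}$ the continuous predictors and $X_2\in\mathbb R^{p_2}$ the categorical predictors. The EPPLS model is

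$$Y=\mu_Y+\beta_1^T(X_1-\mu_1)+\beta_2^T(X_2-\mu_2)+\epsilon,\qquad X_1=\mu_1+\gamma^T(X_2-\mu_2)+e, \tag{1}$$

$$\beta_1=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$

The errors $e$ and $\epsilon$ are independent, with mean zero and positive definite covariances $\Sigma$ and $\Psi$. These are denoted $\Sigma_{1|2}$ and $\Sigma_{Y|X}$ in [1]. The matrix $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma$ spans the $\Sigma$-envelope of $\beta_1$, whose dimension $d$ is known. Empty matrices are allowed, so $0\le d\le p_1$. All dimensions are fixed as $n\to\infty$.

As in [1], $X_2$ is nonrandom. It takes finitely many values, $\mu_2=\bar X_2$, and its sample covariance $S_2$ converges to a positive definite $\Sigma_2$. Remark 1 covers random $X_2$.

Let $h$ be the vector of distinct entries of the true $(\mu_Y,\mu_1,\beta_1,\beta_2,\gamma,\Sigma,\Psi)$. Let $\mathcal H$ be the open set of all such vectors with $\Sigma$ and $\Psi$ positive definite. The model $\mathcal M\subseteq\mathcal H$ consists of the vectors for which some $d$-dimensional subspace reduces $\Sigma$ and contains $\operatorname{span}(\beta_1)$.

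To differentiate (2), we let the basis vary freely, in the spirit of Cook et al. (2016)[13]. Keep $\Gamma_0$ at its true value. Define a smooth map $f$ from the constituent parameters $(\mu_Y,\mu_1,\eta,G,\beta_2,\gamma,\Omega,\Omega_0,\Psi)$ to $\mathcal H$ by

$$\beta_1=G\eta,\qquad \Sigma=G\Omega G^T+G_0\Omega_0G_0^T,\qquad G_0=Q_G\Gamma_0, \tag{3}$$

with the other entries unchanged. Its domain is the open set $\Theta$ on which $(G,\Gamma_0)$ is nonsingular and $\Omega,\Omega_0,\Psi$ are positive definite. There $G_0$ spans $\operatorname{span}(G)^\perp$, so $f(\Theta)\subseteq\mathcal M$.

Let $\phi$ be the true constituent parameter, with $G=\Gamma$, and put $\Delta=f'(\phi)$. This is the usual gradient matrix of the envelope literature[2,9]. Only its span matters below, and Section C shows that keeping $G$ orthonormal gives the same span.

### 3.2 | Estimation

Put $Z_i=(X_{1i}^T,Y_i^T)^T$ and $w_i=(1,(X_{2i}-\bar X_2)^T)^T$. Then (1) is the single regression $Z_i=B^Tw_i+u_i$, where $u_i=(e_i^T,\ e_i^T\beta_1+\epsilon_i^T)^T$ and

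$$B=\begin{pmatrix}\mu_1^T&\mu_Y^T\\ \gamma&\beta_2+\gamma\beta_1\end{pmatrix},\qquad \Lambda=\operatorname{cov}(u_i)=\begin{pmatrix}\Sigma&\Sigma\beta_1\\ \beta_1^T\Sigma&\Psi+\beta_1^T\Sigma\beta_1\end{pmatrix}.$$

These formulas define a smooth bijection $g\mapsto(B_g,\Lambda_g)$, with smooth inverse, from $\mathcal H$ to the pairs with $\Lambda_g$ positive definite. The OLS estimator $\tilde h$ corresponds to the least squares coefficients $\tilde B$ and the residual covariance $\tilde\Lambda$, with divisor $n$.

Let $M_n=\operatorname{diag}(1,S_2)$ and $M=\operatorname{diag}(1,\Sigma_2)$. For $g,x\in\mathcal H$, define

$$F(g,x)=\tfrac12\operatorname{tr}\{\Lambda_g^{-1}(B_g-B_x)^TM(B_g-B_x)\}+\tfrac12\sum_j(\lambda_j-1-\log\lambda_j), \tag{4}$$

where the $\lambda_j$ are the eigenvalues of $\Lambda_x^{1/2}\Lambda_g^{-1}\Lambda_x^{1/2}$. The sum equals $\operatorname{tr}(\Lambda_g^{-1}\Lambda_x)-\log|\Lambda_g^{-1}\Lambda_x|-p_1-r$. Thus $F$ is smooth and nonnegative, and $F(x,x)=0$.

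The EPPLS estimator $\hat h$ is any measurable maximizer of the normal likelihood over $\mathcal M$. Formulas (11)–(13) of [1] are a way to compute it (see Section D). Up to a constant, the negative log likelihood divided by $n$ is $F(g,\tilde h)$ with $M_n$ in place of $M$. Since $\mathcal M$ restricts only $\Lambda_g$, every minimizer has $B_g=\tilde B$, whichever of the two matrices is used. Hence $\hat h$ minimizes $F(\cdot,\tilde h)$ over $\mathcal M$.

Let $\nabla$ denote differentiation in the first argument. The limiting Fisher information per observation of the unrestricted normal model is $V=\nabla^2F(h,h)$. If a direction $\dot h$ corresponds to $(\dot B,\dot\Lambda)$, then

$$\dot h^TV\dot h=\operatorname{tr}(\Lambda^{-1}\dot B^TM\dot B)+\tfrac12\operatorname{tr}\{(\Lambda^{-1}\dot\Lambda)^2\}, \tag{5}$$

so $V$ is positive definite. Define

$$U=\Delta(\Delta^TV\Delta)^\dagger\Delta^T,\qquad \Pi=UV.$$

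This is the matrix $U$ of [1], with a missing final transpose restored.

### 3.3 | Theoretical Properties

**Proposition 1.** *Assume the model of Section 3.1, and let the pairs $(\epsilon_i,e_i)$ be independent and identically distributed with finite fourth moments. Then $\sqrt n(\tilde h-h)\xrightarrow{d}N(0,W)$ for some $W$, and the following hold.*

*(a) The estimator $\hat h$ exists with probability tending to one, and*

$$\hat h-h=\Pi(\tilde h-h)+O_p(n^{-1}),\qquad \sqrt n(\hat h-h)\xrightarrow{d}N(0,\Pi W\Pi^T).$$

*(b) The matrix $V^{-1}-U$ is positive semi-definite.*

*(c) The limit in (a) is $N(0,U)$ if and only if $\Delta^T(VWV-V)\Delta=0$. In particular, if $W=V^{-1}$, then the limit is $N(0,U)$ and $\hat h$ is asymptotically at least as efficient as $\tilde h$. Normal errors give $W=V^{-1}$.*

With the identification $W=V^{-1}$ made in its statement, Proposition 1 of [1] is contained in (a)–(c). The same expansion yields the explicit variances in Proposition 2 of [1], under a condition weaker than normality.

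**Proposition 2.** *In addition to the conditions of Proposition 1, assume*

$$\operatorname{cov}\{\operatorname{vec}(\Gamma_0^Tee^T\Gamma)\}=\Omega\otimes\Omega_0. \tag{6}$$

*Then $\sqrt n\operatorname{vec}(\hat\beta_j-\beta_j)\xrightarrow{d}N(0,V_j)$ for $j=1,2$, where*

$$\begin{aligned}
V_1&=\Psi\otimes\Gamma\Omega^{-1}\Gamma^T+(\eta^T\otimes\Gamma_0)T^{-1}(\eta\otimes\Gamma_0^T),\\
V_2&=\Psi\otimes\Sigma_2^{-1}+(I_r\otimes\gamma)V_1(I_r\otimes\gamma^T),\\
T&=\eta\Psi^{-1}\eta^T\otimes\Omega_0+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I.
\end{aligned}$$

*Each $\hat\beta_j$ is asymptotically at least as efficient as its OLS counterpart.*

Condition (6) holds if $\Gamma^Te$ and $\Gamma_0^Te$ are independent, and hence if $e$ is normal. Independence plays a similar role in the robustness theory of Browne and Shapiro (1988)[14]. Our $V_2$ interchanges $\gamma$ and $\gamma^T$ relative to [1], as the size $p_2\times p_1$ of $\gamma$ requires.

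Both propositions rest on the following lemma, which disposes of the overparameterization.

**Lemma 1.** *In the setting of Section 3.1, there are a neighborhood $\mathcal N$ of $h$ and a smooth map $\psi:\mathcal N\to\Theta$ such that $\psi(h)=\phi$ and $f(\psi(g))=g$ for all $g\in\mathcal M\cap\mathcal N$.*

**Remark 1.** Suppose instead that the categorical $X_{2i}$ are independent and identically distributed, independent of the errors, with mean $\mu_2$ and positive definite covariance $\Sigma_2$. Then the same matrix $D$, supported on the block of $(\mu_Y,\mu_1)$, is added to the limiting covariances of $\tilde h$ and $\hat h$. The expansion in (a), the efficiency comparisons and Proposition 2 are unchanged. See Section D.

## 4 | AN EXAMPLE WITH NON-NORMAL ERRORS

Take $p_1=2$, $r=d=1$, $(\Gamma,\Gamma_0)=I_2$, $\eta=1$, $\Omega=2$, $\Omega_0=1$ and $\epsilon\sim N(0,2)$. Let $e=\sqrt\tau\,(\sqrt2\,\xi_1,\xi_2)^T$, where $\xi_1,\xi_2$ are standard normal and $\xi_1,\xi_2,\tau,\epsilon$ are independent. Let $\tau$ equal $1/2$ with probability $16/17$ and $9$ otherwise. Then $E\tau=1$ and $E\tau^2=5$. The EPPLS model holds and all moments are finite.

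Let $b$ be the second entry of $\tilde\beta_1$ and $s$ the off-diagonal entry of $\tilde\Sigma$. Both estimate zero. By (12) in Section C, $\sqrt n(b,s)$ has limiting covariance $\operatorname{diag}(2,2E\tau^2)=\operatorname{diag}(2,10)$. In (11) we have $H=(1,1)^T$, $J=I_2/2$ and $T=1$, so the second entry of $\hat\beta_1$ is $(b+s)/2+O_p(n^{-1})$. The asymptotic variances for this entry are as follows.

| Value given by $U$ | OLS | EPPLS |
|:-:|:-:|:-:|
| $1$ | $2$ | $(2+10)/4=3$ |

Thus EPPLS is less efficient than OLS here. Redefining $V$ as $W^{-1}$ does not rescue the formula for $U$, since the resulting value is at most $2$. Arellano (1989)[15] found a similar loss from valid covariance restrictions in simultaneous equations.

## 5 | DISCUSSION

Minimality of the envelope enters the proof of Proposition 1 only through Lemma 1. It ensures that the Krylov matrix has rank $d$, and so determines the reducing subspace at all nearby points of the model. The argument therefore does not cover a working dimension larger than $d$. It also concerns global maximizers of the likelihood, in fixed dimensions.

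The expansion behind Proposition 1 is deterministic. It therefore transfers a root-$n$ limit law from $\tilde h$ to $\hat h$ under any sampling scheme for which such a law holds.

## SUPPORTING INFORMATION

### A | Proof of Lemma 1

Let $K(g)$ be the Krylov matrix formed from the entries $\beta_{1,g}$ and $\Sigma_g$ of $g$. Since $K(h)$ spans the envelope, there is a fixed matrix $C$ with $K(h)C=\Gamma$. Define $\psi(g)$ by

$$G=K(g)C,\qquad \eta=G^\dagger\beta_{1,g},\qquad \Omega=G^\dagger\Sigma_gG^{\dagger T},\qquad \Omega_0=G_0^\dagger\Sigma_gG_0^{\dagger T},$$

where $G_0=Q_G\Gamma_0$, and copy the other entries from $g$. For $g$ near $h$, the matrix $(G,\Gamma_0)$ is nonsingular. Hence $G^\dagger=(G^TG)^{-1}G^T$ and $G_0^\dagger=(G_0^TG_0)^{-1}G_0^T$ are smooth in $g$, and $\psi(g)\in\Theta$. Also $\psi(h)=\phi$.

Now let such a $g$ lie in $\mathcal M$, with $d$-dimensional reducing subspace $\mathcal S\supseteq\operatorname{span}(\beta_{1,g})$. Then $\operatorname{span}(G)\subseteq\operatorname{span}K(g)\subseteq\mathcal S$. Since $G$ has rank $d$, it spans $\mathcal S$. Therefore $GG^\dagger=P_{\mathcal S}$ and $G_0G_0^\dagger=Q_{\mathcal S}$, and (3) returns

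$$P_{\mathcal S}\beta_{1,g}=\beta_{1,g},\qquad P_{\mathcal S}\Sigma_gP_{\mathcal S}+Q_{\mathcal S}\Sigma_gQ_{\mathcal S}=\Sigma_g.\qquad\square$$

### B | Proof of Proposition 1

The matrix $V^{1/2}UV^{1/2}$ is the orthogonal projection onto $\operatorname{span}(V^{1/2}\Delta)$. This proves (b). It also shows that $UVU=U$, that $\operatorname{span}(U)=\operatorname{span}(\Delta)$, and that $\Pi$ is the projection onto $\operatorname{span}(\Delta)$ in the $V$ inner product.

For $x\in\mathcal H$, let $\hat x$ be any minimizer of $F(\cdot,x)$ over $\mathcal M$. We prove that

$$\hat x-h=\Pi(x-h)+O(\|x-h\|^2)\qquad\text{as }x\to h. \tag{7}$$

*Step 1: existence and consistency.* The function $\lambda-1-\log\lambda$ vanishes only at $1$ and tends to infinity at $0$ and $\infty$. By (4), the sublevel sets of $F(\cdot,x)$ are therefore compact. The set $\mathcal M$ is closed in $\mathcal H$, because the orthogonal projections $P$ of rank $d$ form a compact set and the equations $P\beta_1=\beta_1$, $P\Sigma=\Sigma P$ pass to limits. So $\hat x$ exists.

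As $x\to h$, we have $0\le F(\hat x,x)\le F(h,x)\to0$. Thus every $\lambda_j\to1$, which gives $\Lambda_{\hat x}\to\Lambda$. Also $B_{\hat x}=B_x\to B$. Hence $\hat x\to h$.

*Step 2: two Taylor expansions.* Put $\rho=\|\hat x-h\|+\|x-h\|$ and $\hat\phi=\psi(\hat x)$. By Lemma 1, $\hat x=f(\hat\phi)$ and $\hat\phi-\phi=O(\rho)$. Hence $\hat x-h=\Delta(\hat\phi-\phi)+O(\rho^2)$, and so

$$(I-\Pi)(\hat x-h)=O(\rho^2). \tag{8}$$

Since $f(\Theta)\subseteq\mathcal M$, the point $\hat\phi$ minimizes $F(f(\cdot),x)$ on the open set $\Theta$. Therefore $f'(\hat\phi)^T\nabla F(\hat x,x)=0$. Here $f'(\hat\phi)=\Delta+O(\rho)$. Since $\nabla F(x,x)=0$, we also have $\nabla F(\hat x,x)=V(\hat x-x)+O(\rho^2)$. Hence $\Delta^TV(\hat x-x)=O(\rho^2)$, and so

$$\Pi(\hat x-x)=O(\rho^2). \tag{9}$$

Adding (8) and (9) gives $\hat x-h=\Pi(x-h)+O(\rho^2)$. In particular, $\rho\le(1+\|\Pi\|)\|x-h\|+O(\rho^2)$. Since $\rho\to0$, it follows that $\rho=O(\|x-h\|)$. This proves (7).

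*Step 3: the limit law.* The least squares formulas are

$$\tilde B-B=M_n^{-1}\frac1n\sum_iw_iu_i^T,\qquad \tilde\Lambda-\Lambda=\frac1n\sum_i(u_iu_i^T-\Lambda)-(\tilde B-B)^TM_n(\tilde B-B).$$

The pairs $(w_iu_i^T,\ u_iu_i^T-\Lambda)$ are independent and centered. Their norms are at most a constant times $1+\|u_i\|^2$, which is square integrable. Their average covariance converges, because $n^{-1}\sum_i w_i=(1,0^T)^T$ and $M_n\to M$. Lindeberg's central limit theorem thus applies, and the last term in $\tilde\Lambda-\Lambda$ is $O_p(n^{-1})$. The delta method gives $\sqrt n(\tilde h-h)\xrightarrow{d}N(0,W)$. Taking $x=\tilde h$ in (7) proves (a).

Next, $\Pi W\Pi^T-U=U(VWV-V)U$. Since $\operatorname{span}(U)=\operatorname{span}(\Delta)$, this gives the criterion in (c). The efficiency claim then follows from (b).

Finally, let the errors be normal. Third moments vanish, so the limits of $\tilde B$ and $\tilde\Lambda$ are uncorrelated. The limiting covariance of $\operatorname{vec}\tilde B$ is $\Lambda\otimes M^{-1}$, and $\operatorname{var}(u^TSu)=2\operatorname{tr}\{(S\Lambda)^2\}$ for symmetric $S$. These are the inverses of the two quadratic forms in (5), so $W=V^{-1}$. $\square$

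### C | Proof of Proposition 2

We first compute $\Pi$, without using (6). Write $\Lambda=L\operatorname{diag}(\Sigma,\Psi)L^T$ and differentiate:

$$L=\begin{pmatrix}I&0\\ \beta_1^T&I\end{pmatrix},\qquad L^{-1}\dot\Lambda L^{-T}=\begin{pmatrix}\dot\Sigma&\Sigma\dot\beta_1\\ \dot\beta_1^T\Sigma&\dot\Psi\end{pmatrix}. \tag{10}$$

The second term of (5) therefore equals

$$\operatorname{tr}(\Psi^{-1}\dot\beta_1^T\Sigma\dot\beta_1)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}+\tfrac12\operatorname{tr}\{(\Psi^{-1}\dot\Psi)^2\}.$$

As linear coordinates for $\dot h$, take

$$a=\Gamma^T\dot\beta_1,\qquad b=\Gamma_0^T\dot\beta_1,\qquad s=\Gamma_0^T\dot\Sigma\Gamma,$$

together with $\dot B$, $\Gamma^T\dot\Sigma\Gamma$, $\Gamma_0^T\dot\Sigma\Gamma_0$ and $\dot\Psi$. The form (5) has no cross terms between these blocks. The vector $z=(\operatorname{vec}^Tb,\operatorname{vec}^Ts)^T$ contributes $z^TJz$, where

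$$J=\operatorname{diag}(\Psi^{-1}\otimes\Omega_0,\ \Omega^{-1}\otimes\Omega_0^{-1}).$$

Differentiate (3) at $\phi$, writing $\dot G=\Gamma R+\Gamma_0A$. Then $\dot G_0=-\Gamma A^T$, and

$$a=\dot\eta+R\eta,\qquad b=A\eta,\qquad s=A\Omega-\Omega_0A,$$

$$\Gamma^T\dot\Sigma\Gamma=\dot\Omega+R\Omega+\Omega R^T,\qquad \Gamma_0^T\dot\Sigma\Gamma_0=\dot\Omega_0.$$

The matrix $R$ can be absorbed into $\dot\eta$ and $\dot\Omega$. Keeping $G$ orthonormal restricts only $R$, and so does not change $\operatorname{span}(\Delta)$. In this span all coordinates other than $z$ are free, while

$$z=H\operatorname{vec}A,\qquad H=\begin{pmatrix}\eta^T\otimes I\\ \Omega\otimes I-I\otimes\Omega_0\end{pmatrix}.$$

Multiplication gives $H^TJH=T$. If $H\operatorname{vec}A=0$, then $A\Omega^k\eta=\Omega_0^kA\eta=0$ for all $k\ge0$. Thus $A\Gamma^TK(h)=0$, and multiplying by $C$ gives $A=0$. Hence $T$ is invertible.

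It follows that $\Pi$ replaces $z$ by $HT^{-1}H^TJz$ and fixes the other coordinates. From now on, let $a,b,s,z$ be the coordinates of $\tilde h-h$. Proposition 1(a) gives

$$\operatorname{vec}(\hat\beta_1-\beta_1)=(I_r\otimes\Gamma)\operatorname{vec}a+(\eta^T\otimes\Gamma_0)T^{-1}H^TJz+O_p(n^{-1}). \tag{11}$$

Since $L^{-1}u_i=(e_i^T,\epsilon_i^T)^T$, Step 3 and (10) give

$$(a,b,s)=\frac1n\sum_i\left(\Omega^{-1}\Gamma^Te_i\epsilon_i^T,\ \ \Omega_0^{-1}\Gamma_0^Te_i\epsilon_i^T,\ \ \Gamma_0^Te_ie_i^T\Gamma\right)+O_p(n^{-1}). \tag{12}$$

The three components are uncorrelated, because $e$ and $\epsilon$ are independent and centered and $\Gamma_0^T\Sigma\Gamma=0$. The first two have covariances $\Psi\otimes\Omega^{-1}$ and $\Psi\otimes\Omega_0^{-1}$.

Now assume (6). Then $\sqrt n\,z$ has limiting covariance $J^{-1}$, and (11) yields $V_1$. The upper left block of the inequality $HT^{-1}H^T\le J^{-1}$ gives

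$$V_1\le\Psi\otimes(\Gamma\Omega^{-1}\Gamma^T+\Gamma_0\Omega_0^{-1}\Gamma_0^T)=\Psi\otimes\Sigma^{-1},$$

and the right side is the OLS covariance.

For $\beta_2$, the equality $B_{\hat h}=\tilde B$ gives

$$\hat\beta_2-\beta_2=S_2^{-1}\frac1n\sum_i(X_{2i}-\bar X_2)\epsilon_i^T-\tilde\gamma(\hat\beta_1-\beta_1).$$

By Step 3, the first term is asymptotically normal jointly with (12). Its asymptotic covariance is $\Psi\otimes\Sigma_2^{-1}$. It is uncorrelated with the sum in (12), again because $e$ and $\epsilon$ are independent and centered. Since $\tilde\gamma\to\gamma$ in probability, we obtain $V_2$. The same identity holds for OLS, so the efficiency comparison for $\beta_1$ carries over to $\beta_2$. $\square$

### D | Details for Section 3.2 and Remark 1

*The computing formulas.* Fix a candidate orthogonal matrix $(\Gamma,\Gamma_0)$. Model (2) says exactly that the residual covariance is block diagonal, with arbitrary positive definite blocks for $(\Gamma^TX_1,Y)$ and $\Gamma_0^TX_1$. The likelihood is maximized by the corresponding sample blocks, which gives (12)–(13) of [1]. In the notation of [1] for sample residual covariances, the minimum of $2F$ is

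$$\log|S_{Y|2}|+\log|\Gamma^TS_{1|(Y,2)}\Gamma|+\log|\Gamma_0^TS_{1|2}\Gamma_0|-\log|\tilde\Lambda|.$$

Since $|\Gamma_0^TS_{1|2}\Gamma_0|=|S_{1|2}|\,|\Gamma^TS_{1|2}^{-1}\Gamma|$, this is the objective (11) of [1] up to a constant.

*Random categorical predictors.* Condition on the sequence $(X_{2i})$, for which $S_2\to\Sigma_2$ almost surely. The data then follow the fixed design model with parameter $h+\delta_n$, where $\delta_n$ shifts only the first row of $B$, by $(\bar X_2-\mu_2)^T(\gamma,\ \beta_2+\gamma\beta_1)$. By Step 3, $\sqrt n(\tilde h-h-\delta_n)$ has the conditional limit $N(0,W)$ for almost every sequence. It is therefore asymptotically independent of $\sqrt n\,\delta_n$, which has a limit $N(0,D)$ by the central limit theorem.

Hence $\tilde h$ has asymptotic covariance $W+D$. The means are free parameters, so $\Pi\delta_n=\delta_n$. By (7), $\hat h$ has asymptotic covariance $\Pi W\Pi^T+D$. $\square$
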